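# Learning Populations of Parameters from Unknown, Non-Identical and Dependent Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $n$ entities takes part once in each of $t$ binary trials. The trials differ in unknown ways and may be locally dependent, so every entity has its own vector of $\Theta(t)$ success probabilities. How well can the population of these vectors be recovered? For repeated tosses of one coin per entity, the optimal earth mover's error is of order $1/t+1/\sqrt{t\log n}$, which beats the error $1/\sqrt t$ for a single entity. We show that this rate holds whenever the vectors lie in a set of bounded dimension and $n$ is at least a fixed power of $t$. The set is unknown and needs no linear, smooth or ordered structure. The rate is optimal. It applies to multidimensional item response models with unknown links, and to populations of time-varying Markov chains and Ising models. For independent trials we also give a polynomial-time algorithm for the histogram of average success probabilities. Its error for large $n$ is $O(\sqrt D/t)$ in dimension $D$, which is optimal in both parameters.

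## 1 Introduction

Examinations, health records and voting histories describe many entities through a few binary outcomes each. Tian, Kong and Valiant [22] showed that such data can describe the population much more accurately than any of its members. If each entity is a coin tossed $t$ times, a single bias is determined only to within $1/\sqrt t$. With enough coins, the histogram of biases is determined to within $1/t$.

Their model treats the trials as independent repetitions of one experiment, which they seldom are. Take a million students answering the same $t$ questions. The questions vary in difficulty and draw on different skills, and success on one may affect the next. A few traits may explain the differences between students, but we do not know how those traits determine the success probabilities. Does the gain from $1/\sqrt t$ to $1/t$ survive?

**Example 1.** Let the trials be independent, with success probabilities $p=(p_1,\dots,p_t)$. The data reveal the population means of products of *distinct* coordinates, and nothing else. A population in which every $p_j$ equals $1/2$ looks exactly like one in which the $p_j$ are independent fair bits. Without structure, even infinitely many entities leave a constant error.

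Now suppose that the vectors $p$ lie on an unknown line. The missing second moments can then be recovered from the outcomes $X_j$. For instance,
$$\operatorname{Var}(p_1)=\operatorname{Cov}(X_1,X_2)\operatorname{Cov}(X_1,X_3)/\operatorname{Cov}(X_2,X_3)$$
when the denominator is nonzero. This identity depends on linearity. We show that low dimension alone is enough to learn the population.

To allow dependence, fix a known graph $G$ on the $t\ge2$ trials, with maximum degree $\Delta$, and fix $\delta\in(0,1/4]$. Let $N(j)$ be the set of neighbors of $j$, and let $J=\{(j,z):j\le t,\ z\in\{0,1\}^{N(j)}\}$. A **profile** is a vector $p\in[0,1]^J$ for which some distribution $\mu_p$ on $\{0,1\}^t$ satisfies
$$\mu_p(X_j=1\mid\text{all other outcomes})=p_{j,X_{N(j)}}\qquad\text{for every }j.$$
We require $p_{j,z}\in[\delta,1-\delta]$ whenever $j$ has a neighbor. The profile determines $\mu_p$ (Appendix C). The empty graph gives independent trials with arbitrary $p\in[0,1]^t$, and a path gives Markov chains.

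We compare distributions of profiles in earth mover's distance,
$$\|P-Q\|_W=\inf\ \mathbb E\,\|p-p'\|_1/t,$$
where the infimum is over couplings of $p\sim P$ and $p'\sim Q$. For identical independent trials this is the loss used in [22].

**Definition 1.** A set $K$ has *dimension at most $D$* if, for all $\rho>0$ and $r\ge2$, every subset of $K$ whose pairwise $\ell_1$ distances lie in $[\rho,r\rho]$ has at most $r^D$ elements.

Up to a constant factor this is the doubling dimension. Throughout, $D\ge1$, and $C,c$ denote positive constants that depend only on $\Delta$ and $\delta$. For independent trials they are absolute.

**Theorem 1.** *Let $p_1,\dots,p_n$ be profiles forming a set of dimension at most $D$, and let $P$ put mass $1/n$ on each. Suppose we observe independent $X_i\sim\mu_{p_i}$, and that $n\ge t^{4D+12}$. There is an estimator $Q$, which uses only the observations and $G,\delta,D$, such that*
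$$\mathbb E\,\|P-Q\|_W\le C^D\left(\frac1t+\frac1{\sqrt{t\log n}}\right).$$

The theorem recovers the joint distribution of all $\Theta(t)$ parameters, although no trial is ever repeated. Its proof also covers sampled entities.

**Corollary 1.** *The same bound holds if the $p_i$ are drawn independently from a distribution $P$ concentrated on a set of profiles of dimension at most $D$. Any two such populations that generate the same distribution of outcomes are within $C^D/t$ of each other.*

For each fixed $D\ge2$ the rate is optimal.

**Proposition 1.** *In the sampling model of Corollary 1, for every graph $G$, every $2\le D\le t$ and every $n\ge2$,*
$$\inf_Q\sup_P\ \mathbb E\,\|P-Q\|_W\ge c\left(\frac Dt+\frac1{\sqrt{t\log n}}\right).$$

The dependence on $n$ and $t$ in this lower bound already arises for ordinary coins. In bounded dimension, therefore, unknown, non-identical and dependent trials cost only a constant factor. Some polynomial lower bound on $n$ is needed in Corollary 1, since even exact samples determine a distribution on a $d$-dimensional cube no better than $n^{-1/d}$ [20].

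The proof of Theorem 1 starts from an imaginary experiment. Suppose we could measure signed sums of an entity's parameters with noise of constant size, instead of the actual $\sqrt t$. A search through finer and finer nets would then locate its profile to constant $\ell_1$ error. We show that this search can be simulated from one observation if negative weights are allowed. The simulation is useless for a single entity, but its average over a population is accurate.

The estimator of Theorem 1 uses exhaustive search, and its guarantee is exponential in $D$. Both drawbacks disappear when the trials are independent and the target is the histogram of the averages $s_i=\frac1t\sum_jp_{ij}$, called *true scores* in testing. Put $M=\min\{t,\log n\}$. We say that a set has *Euclidean dimension at most $D$* if Definition 1 holds for $\ell_2$ distances and all $\rho\ge\sqrt{t/M}$.

**Theorem 2.** *Let the trials be independent, let $n\ge t^2$, and let $\{p_1,\dots,p_n\}\subset[0,1]^t$ have Euclidean dimension at most $D$. Let $P_s$ be the histogram of $s_1,\dots,s_n$. Given the observations and $D$, an algorithm running in time $\operatorname{poly}(n,t)$ returns $Q$ with*
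$$\mathbb E\,\|P_s-Q\|_W\le C\sqrt D\left(\frac1t+\frac1{\sqrt{t\log n}}\right),$$
*where $\|\cdot\|_W$ is the earth mover's distance on $[0,1]$. The same bound holds for sampled entities. In that setting, for $2\le D\le t$, every estimator has worst-case error at least $c(\sqrt D/t+1/\sqrt{t\log n})$.*

### 1.1 Related Work

The problem of estimating a distribution of true scores goes back to Lord [15]. For binomial data, the rate $1/t$ is due to Tian, Kong and Valiant [22]. Vinayak, Kong, Valiant and Kakade [23] found the regime $1/\sqrt{t\log n}$, and Musco, Musco, Rosenblatt and Singh [16] widened the range in which maximum likelihood is known to attain it. Lee and Kennedy [12] determine the rates for smooth populations with unequal numbers of trials. Li, Rabani, Schulman and Swamy [14] learn mixtures of discrete distributions in an unknown linear subspace. All of these works, including the multivariate theorem of [22], use repeated independent draws from each entity's distribution.

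Non-identical trials with unknown response curves are the subject of nonparametric item response theory. For one latent trait, Ramsay [19] introduced kernel estimates of the curves, Douglas [6] proved consistency and asymptotic identifiability, and Guo and Sinharay [8] studied corrections for the noise in observed scores. Pilliat, Carpentier and Verzelen [17] estimate a matrix with ordered rows at nearly optimal rates. Their loss requires estimating each entity, so the error per entry stays at least of order $1/\sqrt t$.

Finite mixtures of product distributions are identifiable under genericity or separation conditions [1, 7]. Browning and Carro [4] study how many types of Markov chain a short panel can identify, and Dagan et al. [5] estimate one Ising model in a known family from one sample. Our populations may be continuous, need no separation, and lie in an unknown family.

The proofs borrow several ideas. Signed kernels come from deconvolution [21], and localizing before removing bias comes from local moment matching [9]. Conditioning on a noisy copy of the data is data fission [13], and conditioning outside an independent set is Besag's coding method [3]. We also use minimum distance selection [24], penalized estimation [2], search through nets [11], and conditioning on a few random coordinates [18].

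### 1.2 Organization of paper

Section 2.1 describes the simulation and Section 2.2 the search. Section 2.3 combines them into the estimator of Theorem 1, and Section 2.4 gives the efficient algorithm. Section 3 applies the results to specific models. Full proofs are in the appendices.

## 2 Learning a population of profiles

We will show that two low-dimensional populations with similar outcome distributions are close. For this purpose we may treat the union $K$ of their supports as known. Sections 2.1 and 2.2 concern one entity with an unknown profile $p\in K$.

### 2.1 Simulating precise measurements

The imaginary measurements use a noise density that dominates all of its derivatives.

**Lemma 1.** *The probability density $\kappa(x)\propto((x-\sin x)/x^3)^4$ extends to an entire function and satisfies $\kappa(x)\asymp(1+|x|)^{-8}$ on $\mathbb R$. There is an absolute constant $\Lambda\ge1$ such that $|\kappa^{(r)}|\le\Lambda^r\kappa$ on $\mathbb R$ for all $r\ge0$.*

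Let $B$ be a set of independent trials and let $w_1,\dots,w_N\in[-1,1]^B$. Measure each $\langle w_l,p\rangle$ with independent noise $\sigma\xi_l$, where $\xi_l\sim\kappa$. The answers $y\in\mathbb R^N$ have density
$$f(y\mid p)=\prod_{l=1}^N\frac1\sigma\,\kappa\!\left(\frac{y_l-\langle w_l,p\rangle}{\sigma}\right).$$
We call $\Lambda N/\sigma$ the *precision* of these measurements.

To imitate them from outcomes $X\in\{0,1\}^B$, first make a copy $Y$ by flipping each bit independently with probability $1/4$. Write $q_1(x)=\frac14+\frac x2$ and $q_0=1-q_1$. Given a center $a\in[0,1]^B$, set
$$Z_j=(X_j-a_j)\frac{q_{Y_j}(a_j)}{q_{Y_j}(X_j)},\qquad T(y)=\prod_{j\in B}\Big(1+Z_j\frac{\partial}{\partial p_j}\Big)f(y\mid p)\,\Big|_{p=a}.\tag{1}$$
Thus $T$ keeps those terms of the Taylor series at $a$ in which no coordinate is repeated. The ratio in $Z_j$ allows the center to be chosen after looking at $Y$.

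**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that the following holds for measurements of precision $\omega\le1$. For all $X,Y,a$,*
$$\int T=1,\qquad\int|T|\le\exp(C_1\omega^2|B|).$$
*If the $X_j\sim\operatorname{Bernoulli}(p_j)$ are independent and $a$ is a function of $Y$, then*
$$\big|\mathbb E[T(y)\mid Y]\big|\le\exp\Big(C_1\omega\sum_{j\in B}(p_j-a_j)^2\Big)f(y\mid p).$$

The cost depends on the *squared* error of the center. An ordinary estimate, wrong by $1/\sqrt t$ in each coordinate, has total squared error $O(1)$. It therefore supports measurements of constant precision, which resolve an average of $t$ parameters to within $1/t$.

### 2.2 Locating a profile from measurements

We first extract blocks of independent trials. Independently give each trial label $k\ge1$ with probability $2^{-k-1}$, and label $0$ otherwise. Let $S$ consist of the trials with nonzero label whose neighbors all have label $0$. Let $B_k$ be the set of trials in $S$ with label $k$.

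Reveal the outcomes outside $S$. For $v\in\mathbb R^J$ and $j\in S$, abbreviate $v_{j,X_{N(j)}}$ to $v_j$, and put $\|v\|_{B_k}=\sum_{j\in B_k}|v_j|$. Given the labels and the revealed outcomes, the $X_j$ with $j\in S$ are independent Bernoulli$(p_j)$ variables.

**Lemma 3.** *There is $\gamma=\gamma(\Delta,\delta)\in(0,1]$ such that, for every profile $p$, every $k\ge1$ and every fixed $v\in[-1,1]^J$,*
$$\begin{aligned}\|v\|_1\ge\rho\ &\Longrightarrow\ \Pr\big(\|v\|_{B_k}\le\gamma2^{-k}\rho\big)\le e^{-\gamma2^{-k}\rho/4},\\ \|v\|_1\le\rho\ &\Longrightarrow\ \Pr\big(\|v\|_{B_k}\ge2^{1-k}\rho\big)\le e^{-2^{-k}\rho/3}.\end{aligned}$$

Let $K$ have dimension at most $D$. By *the $\rho$-net* we mean a fixed maximal subset of $K$ with pairwise $\ell_1$ distances at least $\rho$. Set
$$0<\omega\le\omega_0=\frac1{16C_1(D+2)},\qquad H=\big\lceil(576/\gamma)^D\big\rceil,\qquad R=\frac{\Lambda H^2}\omega,\qquad r_k=8^kR.$$
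Let $L\ge0$ be least with $r_{L+1}\ge|J|$. Ties below are broken by a fixed rule.

> **The imaginary search.** Start from a fixed $b_{L+1}\in K$. For $k=L,\dots,1$:
>
> 1. Make the noisy copy $Y$ on $B_k$. Choose the center $a$ in the $1$-net that maximizes
> $$(2+2\|a-b_{k+1}\|_1)^{-D-2}\exp\Big(-\tfrac14\sum_{j\in B_k}\big(2Y_j-\tfrac12-a_j\big)^2\Big).$$
> 2. Take as candidates the points of the $(\gamma r_k/12)$-net within distance $2r_{k+1}$ of $b_{k+1}$. There are between $1$ and $H$ of them. For each pair $b,b'$ form the vector $(\operatorname{sign}(b_j-b'_j))_{j\in B_k}$. Pad the list with zero vectors to get $w_1,\dots,w_{H^2}$.
> 3. Measure the $\langle w_l,p\rangle$ with noise scale $\sigma=2^kR$, obtaining answers $y_l$.
> 4. Let $b_k$ be the candidate $b$ minimizing $\max_l|y_l-\langle w_l,b\rangle|$.

Round $k$ has precision $2^{-k}\omega$. The centers do not affect the search, and are used only to simulate step 3. The preference for centers near $b_{k+1}$ avoids a factor $\log t$ in their squared error.

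Let $U_k=\sum_{j\in B_k}(p_j-a_j)^2$ for the center of round $k$. The accumulated cost from Lemma 2 is
$$\Gamma=\exp\Big(C_1\omega\sum_k2^{-k}U_k\Big).$$

**Lemma 4.** *For every $p\in K$, the imaginary search satisfies $\mathbb E\big[\Gamma\,\|b_1-p\|_1\big]\le C^D/\omega$.*

### 2.3 Close outcome distributions imply close populations

Replacing step 3 by the signed density (1) gives a nearly unbiased estimator of any Lipschitz function of the profile. This takes the place of Jackson's approximation theorem in the argument of [22]. Write $\mu_P=\int\mu_p\,dP(p)$.

**Theorem 3.** *Let $K$ be a set of profiles of dimension at most $D$, and let $0<\omega\le1$. Suppose that $|\varphi|\le2^\Delta$ and $|\varphi(p)-\varphi(p')|\le\|p-p'\|_1/t$ on $K$. Then there is $g:\{0,1\}^t\to\mathbb R$ with*
$$\sup_{p\in K}\big|\mathbb E_{\mu_p}g-\varphi(p)\big|\le\frac{C^D}{\omega t},\qquad\max|g|\le2^\Delta e^{C_1\omega^2t}.$$
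*Consequently, if $P$ and $Q$ are each concentrated on a set of profiles of dimension at most $D$, then*
$$\|P-Q\|_W\le\frac{C^D}{\omega t}+Ce^{C_1\omega^2t}\operatorname{TV}(\mu_P,\mu_Q).\tag{2}$$

It now suffices to find any low-dimensional population that fits the data.

> **Algorithm 1: Population recovery.** Put $\varepsilon=n^{-1/(2D+6)}$.
>
> 1. Form the finite list $Q_1,\dots,Q_N$ of Appendix C. These populations have dimension at most $D$, and their outcome distributions approximate those of all such populations to within $C\varepsilon$ in total variation.
> 2. For each pair $l,l'$, compute the fraction of observations in the set $\{x:\mu_{Q_l}(x)>\mu_{Q_{l'}}(x)\}$.
> 3. Return the population in the list whose probabilities for these sets have the smallest maximum discrepancy from the observed fractions.

We do not know whether the rate of Theorem 1 can be attained in polynomial time, or whether $C^D$ can be replaced by a polynomial in $D$.

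### 2.4 Extension: efficient recovery of the average parameter

For Theorem 2 there is only one measurement to simulate, and its direction is known. The centers can be learned by grouping entities that answer a few random trials alike. Let $\Phi$ be the distribution function of $\kappa$, let $\alpha=1/1152$, and let $c_0\le1$ be a small absolute constant. Set
$$m=\big\lfloor\min\{t/2,\ c_0\log n\}\big\rfloor,\qquad\omega=\sqrt{\frac{\alpha(m+1)}{128Dt}},\qquad h=\frac{2\Lambda}{\omega t}.$$

> **Algorithm 2: Recovery of the histogram of averages.**
>
> 1. Choose uniformly random disjoint sets $A,A'$ of $m$ trials each. Make a noisy copy $Y_i$ of each $X_i$ on $A\cup A'$.
> 2. For $j\notin A$, let $a_{ij}$ be the mean of $X_{i'j}$ over the entities $i'$ whose copy agrees with $Y_i$ on $A$. For $j\in A$, use agreement on $A'$.
> 3. Define $Z_{ij}$ by (1) for $j\in A\cup A'$, and as $X_{ij}-a_{ij}$ otherwise. With $\bar a_i=\frac1t\sum_ja_{ij}$, compute
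> $$\widehat F(x)=\frac1n\sum_{i=1}^n\ \prod_{j=1}^t\Big(1-\frac{Z_{ij}}t\frac d{dx}\Big)\,\Phi\Big(\frac{x-\bar a_i}h\Big).$$
> 4. Return the distribution whose $u$-quantile is the length of $\{x\in[0,1]:\widehat F(x)<u\}$.

The product in step 3 has $t+1$ coefficients, given by the elementary symmetric polynomials of the $Z_{ij}$. They play the role of the binomial moment estimates in [22].

## 3 Applications

A subset of a $d$-dimensional affine space has dimension at most $3d$, by the volume bound $(2r+1)^d\le r^{3d}$. A map that distorts ratios of distances by at most $\lambda$ multiplies the dimension bound by at most $\log_2(2\lambda)$. Both facts hold in $\ell_1$ and in $\ell_2$.

### 3.1 Tests with several latent traits

Let the trials be independent, with $p_{ij}=g_j(\langle\theta_i,v_j\rangle)$. The traits $\theta_i\in\mathbb R^d$, the loadings $v_j$ and the increasing links $g_j$ are all unknown. Suppose that the slopes of each $g_j$ vary by at most a factor $\lambda$ over the relevant range. After rescaling each $v_j$, the two facts give dimension $O(d\log2\lambda)$ in both metrics. Theorems 1 and 2 therefore give the optimal rate for fixed $d$ and $\lambda$.

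### 3.2 Streaks and state dependence

Let each entity be a two-state Markov chain whose initial and transition probabilities lie in $[\delta_0,1-\delta_0]$ and may change with time. Write the log-odds of $X_j=1$ given the past as $\eta_j+\lambda_jX_{j-1}$, with $\lambda_1=\lambda_{t+1}=\eta_{t+1}=0$. The log-odds given all other outcomes are $\nu_j+\lambda_jX_{j-1}+\lambda_{j+1}X_{j+1}$, where
$$\nu_j=\eta_j-\log\frac{1+e^{\eta_{j+1}+\lambda_{j+1}}}{1+e^{\eta_{j+1}}}.$$
The logarithm has derivative at most $1-2\delta_0$ in absolute value in $\eta_{j+1}$, and at most $1$ in $\lambda_{j+1}$. Hence two chains satisfy
$$2\delta_0\|\eta-\eta'\|_1\le\|\nu-\nu'\|_1+\|\lambda-\lambda'\|_1,\qquad\|\nu-\nu'\|_1\le2\|\eta-\eta'\|_1+\|\lambda-\lambda'\|_1.$$
All log-odds are bounded. So the $\ell_1$ distance between profiles is comparable, up to factors depending on $\delta_0$, to the $\ell_1$ distance between the lists of initial and transition probabilities.

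Theorem 1 thus recovers the population of chains. This covers time-homogeneous chains with arbitrary individual parameters in the stated range. It also covers log-odds $\langle\theta_i,v_j\rangle+X_{j-1}\langle\theta_i,v_j'\rangle$ with $\theta_i\in\mathbb R^d$ and unknown time effects $v_j,v_j'$. For example, the joint distribution of skill and streakiness among players can be learned at the same rate as a distribution of coin biases.

### 3.3 Ising models

Suppose each entity supplies one sample from its own Ising model on $G$, with bounded fields and couplings. The conditional log-odds at $j$ are an injective linear function of the field at $j$ and the adjacent couplings. Profile distance is therefore comparable to $\ell_1$ distance between parameter vectors. Theorem 1 applies whenever those vectors lie in an unknown set of bounded dimension. No high-temperature condition is needed.

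## References

1. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
2. A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 1991.
3. J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B*, 1974.
4. M. Browning, J. Carro. Dynamic binary outcome models with maximal heterogeneity. *J. Econometrics*, 2014.
5. Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.
6. J. Douglas. Joint consistency of nonparametric item characteristic curve and ability estimation; Asymptotic identifiability of nonparametric item response models. *Psychometrika*, 1997 and 2001.
7. S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.
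8. H. Guo, S. Sinharay. Measurement error in nonparametric item response curve estimation. ETS RR-11-28, 2011.
9. Y. Han, J. Jiao, T. Weissman. Local moment matching. *COLT*, 2018.
10. W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
11. R. Krauthgamer, J. R. Lee. Navigating nets. *SODA*, 2004.
12. J. Lee, E. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
13. J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. *J. Amer. Statist. Assoc.*, 2025.
14. J. Li, Y. Rabani, L. Schulman, C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.
15. F. Lord. Estimating true-score distributions in psychological testing. *Psychometrika*, 1969.
16. C. Musco, C. Musco, L. Rosenblatt, A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.
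17. E. Pilliat, A. Carpentier, N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133.
18. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
19. J. Ramsay. Kernel smoothing approaches to nonparametric item characteristic curve estimation. *Psychometrika*, 1991.
20. S. Singh, B. Póczos. Minimax distribution estimation in Wasserstein distance. Preprint, 2018.
21. L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.
22. K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NIPS*, 2017.
23. R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
24. Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

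## A Proofs of Lemmas 1–4

**Proof of Lemma 1.** The function
$$\frac{x-\sin x}{x^3}=\frac12\int_0^1(1-u)^2\cos(ux)\,du$$
is entire, positive on $\mathbb R$, and comparable to $(1+|x|)^{-2}$. This gives the first claims, and shows that the Fourier transform of $\kappa$ is supported in $[-4,4]$.

Choose $\chi$ whose Fourier transform is smooth, equal to $1$ on $[-4,4]$ and supported in $[-5,5]$. Then $\kappa^{(r)}=\kappa*\chi^{(r)}$. Ten integrations by parts give $|\chi^{(r)}(v)|\le C^r(1+|v|)^{-10}$ for $r\ge1$. Since $\kappa(x-v)\le C(1+|v|)^8\kappa(x)$, the derivative bound follows. ∎

**Proof of Lemma 2.** On $f$, the operator $\partial_j=\partial/\partial p_j$ acts as $-\sum_lw_{lj}\,\partial/\partial y_l$. By Lemma 1, for every multi-index $\beta$ and every $p\in\mathbb R^B$,
$$|\partial^\beta f(y\mid p)|\le\omega^{|\beta|}f(y\mid p).\tag{3}$$
Also $\int\partial^\beta f\,dy=0$ for $\beta\ne0$, so $\int T=1$.

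For $u,z\in[-3,3]$, the coefficients of $(1+z\zeta)e^{-u\zeta}=\sum_rc_r\zeta^r$ satisfy
$$\sum_r|c_r|\omega^r\le1+\omega|z-u|+C\omega^2|u|(|u|+|z|).$$
Now let $u,z\in[-3,3]^B$. Taylor's theorem at $a+u$ gives
$$\prod_j(1+z_j\partial_j)f(y\mid a)=\prod_j\big[(1+z_j\partial_j)e^{-u_j\partial_j}\big]f(y\mid a+u).$$
By (3), the series on the right converges absolutely, and its absolute value is at most
$$f(y\mid a+u)\,\exp\Big(\sum_j\big[\omega|z_j-u_j|+C\omega^2|u_j|(|u_j|+|z_j|)\big]\Big).\tag{4}$$
Since $|Z_j|\le3$, taking $u=z=Z$ and integrating over $y$ bounds $\int|T|$.

Given $Y$, the $X_j$ are still independent. With $u=p-a$, Bayes' rule gives
$$z_j:=\mathbb E[Z_j\mid Y]=u_j\frac{q_{Y_j}(a_j)}{q_{Y_j}(p_j)},\qquad|z_j|\le3|u_j|,\qquad|z_j-u_j|\le2u_j^2.\tag{5}$$
As $T$ is multilinear in $Z$, its conditional mean is obtained by replacing $Z$ with $z$. Substituting (5) into (4) completes the proof. ∎

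**Proof of Lemma 3.** For each $j$, keep one index $(j,z)$ maximizing $|v_{j,z}|$. Color the trials with $\Delta^2+1$ colors so that trials of one color have disjoint closed neighborhoods, and keep the heaviest color. The retained indices have total weight at least $\|v\|_1/(2^\Delta(\Delta^2+1))$.

A retained index $(j,z)$ contributes to $\|v\|_{B_k}$ when $j\in B_k$ and $X_{N(j)}=z$. Condition on the labels and outcomes outside the closed neighborhood of $j$, which determine the contributions of the other retained indices. This event still has probability at least $2^{-k-1}(\delta/2)^\Delta$. Hence, for suitable $\gamma$, the quantity $\|v\|_{B_k}$ stochastically dominates a sum of independent $[0,1]$-valued variables with total mean at least $2\gamma2^{-k}\|v\|_1$.

In the other direction, $\|v\|_{B_k}\le\sum_j\mathbf 1\{j\text{ has label }k\}\max_z|v_{j,z}|$. This is a sum of independent $[0,1]$-valued variables with total mean at most $2^{-k}\|v\|_1$. Chernoff's inequalities give both claims. ∎

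**Proof of Lemma 4.**

*Step 1: the search is accurate.* Let $b^*$ be a fixed point of the $(\gamma r_k/12)$-net within $\gamma r_k/12$ of $p$. Consider three events for round $k$:

- $\|b^*-p\|_{B_k}\le\gamma2^{-k}r_k/6$.
- Every net point $b$ with $r_k<\|b-p\|_1\le3r_{k+1}$ has $\|b-p\|_{B_k}>\gamma2^{-k}r_k$.
- The largest measurement error $\Xi$ is at most $\gamma2^{-k}r_k/4$.

The second event involves at most $H$ points. The third says that $|\xi_l|\le\gamma2^k/4$ for all $l$. Since $2^{-k}r_k\ge4^k$, Lemmas 1 and 3 show that all three hold except with probability $CH^22^{-7k}$.

Suppose they hold and $\|b_{k+1}-p\|_1\le r_{k+1}$. Then $b^*$ is a candidate, and its discrepancy in step 4 is at most $\|b^*-p\|_{B_k}+\Xi$. The discrepancy of $b_k$ is no larger. The sign vector of this pair gives $\|b_k-b^*\|_{B_k}\le2\|b^*-p\|_{B_k}+2\Xi$, so
$$\|b_k-p\|_{B_k}\le3\|b^*-p\|_{B_k}+2\Xi\le\gamma2^{-k}r_k.$$
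Since $\|b_k-p\|_1\le3r_{k+1}$, the second event forces $\|b_k-p\|_1\le r_k$.

Let $k^*$ be the largest $k$ with $\|b_k-p\|_1>r_k$, or $0$ if there is none. We have shown that $\Pr(k^*=k)\le CH^22^{-7k}$ for $k\ge1$. Round $k$ moves the estimate by at most $2r_{k+1}$, so $\|b_k-p\|_1\le4r_{k^*+1}$ for $k\le k^*$. With $V=4\cdot8^{k^*}R$, it follows that
$$\|b_k-p\|_1\le8^kV\quad(1\le k\le L+1),\qquad\mathbb EV^2\le CH^2R^2.\tag{6}$$

*Step 2: the centers are accurate.* Condition on the labels, the outcomes outside $S$, and the rounds before round $k$. For $j\in B_k$, the variables $\epsilon_j=2Y_j-\frac12-p_j$ are independent and centered, and each has range of length $2$. With sums over $j\in B_k$, put
$$U(a)=\sum_j(a_j-p_j)^2,\qquad\ell(a)=U(a)-2\sum_j\epsilon_j(a_j-p_j),\qquad\pi(a)=(2+2\|a-b_{k+1}\|_1)^{-D-2}.$$
The chosen center maximizes $\pi(a)e^{-\ell(a)/4}$. Hoeffding's lemma gives
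$$\mathbb Ee^{-\ell(a)/4}\le e^{-U(a)/8},\qquad\mathbb Ee^{\ell(a)/4}\le e^{3U(a)/8}.$$
For each integer $x\ge0$, at most $(2x+2)^D$ points of the $1$-net lie within $x+1$ of $b_{k+1}$. Hence $\sum_a\pi(a)\le\sum_x(2x+2)^{-2}\le1$.

Take a net point $a^*$ with $\|a^*-p\|_1\le1$, so that $U(a^*)\le1$. By maximality,
$$e^{U_k/8}\le\frac{e^{\ell(a^*)/4}}{\pi(a^*)}\sum_a\pi(a)\,e^{U(a)/8-\ell(a)/4}.$$
Taking square roots and applying Cauchy–Schwarz gives $\mathbb Ee^{U_k/16}\le2\pi(a^*)^{-1/2}$. By Jensen's inequality, the conditional mean of $e^{U_k/(8(D+2))}$ is at most $2(4+2\|p-b_{k+1}\|_1)$. Removing the conditioning and using (6),
$$\mathbb E\,e^{U_k/(8(D+2))}\le C8^kHR.$$

*Step 3: the total cost.* Let $\theta=\omega/\omega_0\le1$. Then $\Gamma^2=\prod_k\big(e^{U_k/(8(D+2))}\big)^{\theta2^{-k}}$, and the exponents $\theta2^{-k}$ sum to at most $1$. Hölder's inequality yields
$$\mathbb E\Gamma^2\le(CHR)^\theta\le(CDH^3/\theta)^\theta\le CDH^3.$$
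By Cauchy–Schwarz and (6), $\mathbb E[\Gamma\|b_1-p\|_1]\le C\sqrt D\,H^{5/2}R\le C^D/\omega$. ∎

## B Proof of Theorem 3, the stability bound

We may assume $\omega\le\omega_0$. Otherwise use $\omega_0$ and absorb a factor $O(D)$ into $C^D$.

Given $x\in\{0,1\}^t$, run the search with outcomes $X=x$. In step 3 of round $k$, integrate the answers $y^{(k)}$ against the signed density $T_k$ from (1), formed with that round's block, center and measurements. The unknown $p$ no longer appears. Averaging over labels and bit flips gives a signed measure $\tau_x$ for the final point $b_1$. By Lemma 2 and iterated integration, $\tau_x$ has total mass $1$ and total variation norm at most $e^{C_1\omega^2t}$. Define $g(x)=\int\varphi\,d\tau_x$. The bound on $|g|$ follows.

Now let $X\sim\mu_p$. Condition on the labels, the outcomes outside $S$, and all the noisy copies. Fix a sequence of answers $y^{(L)},\dots,y^{(1)}$. This fixes every center, every measurement and every $b_k$. The factors $T_k(y^{(k)})$ then depend on disjoint blocks of conditionally independent outcomes. So the conditional mean of their product factorizes, and by Lemma 2 its absolute value is at most
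$$\Gamma\prod_kf_k(y^{(k)}\mid p).$$
Here $\prod_kf_k$ is the conditional density of the answers in the imaginary search. Since each $\tau_x$ has mass $1$,
$$\big|\mathbb E_{\mu_p}g-\varphi(p)\big|=\Big|\mathbb E\int\big(\varphi(b)-\varphi(p)\big)\,d\tau_X(b)\Big|\le\frac1t\,\mathbb E\big[\Gamma\|b_1-p\|_1\big]\le\frac{C^D}{\omega t},$$
where the last expectation refers to the imaginary search and is bounded by Lemma 4.

For (2), let $K$ be the union of the two sets. It has dimension at most $D+1$. By Kantorovich duality, $\|P-Q\|_W$ is the supremum of $\int\varphi\,d(P-Q)$ over functions $\varphi$ as in the theorem. Each such integral is at most $2C^{D+1}/(\omega t)+\int g\,d(\mu_P-\mu_Q)$, and the bound on $|g|$ gives (2). ∎

## C Proof of Theorem 1 and Corollary 1

*Profiles determine outcomes.* An isolated trial is independent of all others. On the remaining trials, $\mu_p$ has full support. Switching on the bits of $x$ one at a time writes $\mu_p(x)/\mu_p(0)$ as a product of odds $p_{j,z}/(1-p_{j,z})$ with distinct $j$. So $p$ determines $\mu_p$, and on these trials $|\log(\mu_p/\mu_{p'})|\le C\|p-p'\|_1$. Adding the isolated trials gives
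$$\operatorname{TV}(\mu_p,\mu_{p'})\le C\|p-p'\|_1.\tag{7}$$

*The list.* The assumption on $n$ gives $\varepsilon\le t^{-2}$. Round a population of dimension at most $D$ in three steps:

1. Move its mass to an $\varepsilon$-net of the set that carries it. This net has at most $N_0=(|J|/\varepsilon)^D$ points.
2. Move each of these points to a fixed $\varepsilon$-net of all profiles, of size at most $(C|J|/\varepsilon)^{|J|}$.
3. Round the weights to multiples of $1/\lceil N_0/\varepsilon\rceil$, keeping their sum equal to $1$.

By (7), the outcome distribution changes by at most $C\varepsilon$. For each rounded population that occurs, put in the list one population of dimension at most $D$ that rounds to it. The size $N$ of the list satisfies
$$\log(2N)\le C^D(t/\varepsilon)^{D+2}\le C^D\varepsilon^{-2D-4}=C^Dn\varepsilon^2.$$

*The fit.* In both sampling models, the observations are independent and their average distribution is $\mu_P$. Let $\zeta$ be the largest deviation of an observed fraction from its mean, over the at most $N^2$ sets in Algorithm 1. Hoeffding's inequality gives $\mathbb E\zeta\le C\sqrt{\log(2N)/n}$. The minimum distance inequality [24] states that
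$$\operatorname{TV}(\mu_P,\mu_Q)\le3\min_l\operatorname{TV}(\mu_P,\mu_{Q_l})+2\zeta.$$
Hence $\mathbb E\operatorname{TV}(\mu_P,\mu_Q)\le C^D\varepsilon$.

Apply (2) with $\omega^2=\min\{1,\log(1/\varepsilon)/(2C_1t)\}$ to obtain
$$\mathbb E\|P-Q\|_W\le C^D\Big(\frac1t+\frac1{\sqrt{t\log(1/\varepsilon)}}+\sqrt\varepsilon\Big).$$
Since $\sqrt\varepsilon\le1/t$ and $\log(1/\varepsilon)=\log n/(2D+6)$, this is the claimed bound. The last statement of Corollary 1 is (2) with $\omega=1$. ∎

## D Proof of Proposition 1 and the lower bound in Theorem 2

Both constructions use independent trials with probabilities in $[1/4,3/4]$, so they are valid for every $G$.

*Dependence on $D$.* Let $d=\lfloor D\rfloor$. In one population, all success probabilities equal $1/2$. In the other, the first $d$ are independent and uniform on $\{1/4,3/4\}$, and the rest equal $1/2$. Each population has at most $2^D$ profiles, hence dimension at most $D$ in either metric. Both produce uniform outcomes. The populations are at distance at least $d/(4t)$. Their histograms of averages are at distance at least $c\sqrt d/t$, because a sum of $d$ random signs has mean absolute value at least $c\sqrt d$. Every estimator has expected error at least half the relevant distance on one of the two.

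*Dependence on $n$.* We follow the construction of [23]. For each $k\ge1$ there are two distributions on $[0,1]$ with the same first $k$ moments and earth mover's distance at least $c/k$ [10]. Take $k=\min\{t,\lceil2\log(2n)\rceil\}$, and rescale both distributions to $[\frac12-\eta,\frac12+\eta]$, where $\eta=\sqrt{k/t}/(2e)$. Use them as distributions of a success probability $\theta$ shared by all trials. The profiles lie on a line, which has dimension at most $2$. The two populations, and their histograms of averages, are at distance at least $c/\sqrt{tk}$.

The Fourier coefficients of order $r$ of the outcome distribution equal $\mathbb E(2\theta-1)^r$. By Cauchy–Schwarz and Parseval, the squared total variation distance between the two outcome distributions is at most
$$\sum_{r=k+1}^t\binom tr(2\eta)^{2r}\le\sum_{r=k+1}^te^{-r}\le\frac1{4n^2}.$$
So the distributions of the full samples are within $1/2$ in total variation. Le Cam's two-point bound gives error at least $c/\sqrt{t\log n}$. Combining the two constructions proves both lower bounds. ∎

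## E Proof of Theorem 2, the efficient algorithm

Write $\|v\|^2=\frac1t\sum_jv_j^2$. Note that $\omega\le1/6$, $\omega^2t\le m+1$ and $h\asymp\sqrt{D/(tM)}$.

*Step 1: a few trials predict the rest.* Let $I$ be a uniformly random entity, and let $a^A=\mathbb E[p_I\mid A,Y_{I,A}]$. We claim that
$$\mathbb E\exp\big(64\omega^2t\,\|p_I-a^A\|^2\big)\le C.\tag{8}$$
This is immediate if $m=0$. Otherwise $64\omega^2t\le\alpha m/D$. Let $I'$ be a conditionally independent copy of $I$ given $(A,Y_{I,A})$. By two applications of Jensen's inequality, it suffices to show that $\mathbb E\exp(\alpha m\|p_I-p_{I'}\|^2)\le e^{CD}$.

Take a maximal $\rho$-separated subset of the profiles in the norm $\|\cdot\|$, with $\rho=\sqrt{D/m}\ge M^{-1/2}$. Assign each entity to a nearest point $b$ of this net, and let $\pi_b$ be the fraction assigned to $b$. For net points $b,b'$ at distance $d\ge4\rho$, set $v=b'-b$, $o=(b+b')/2$ and
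$$\mathcal T=\prod_{j\in A}\exp\big(v_j(Y_j-q_1(o_j))/16\big).$$
Under a profile $p$ assigned to $b$, the factor for trial $j$ has mean at most $1+v_j(p_j-o_j)/32+v_j^2/256$. Since $\|p-b\|\le d/4$, the average of these bounds over all $t$ trials is at most $1-d^2/256$. Maclaurin's inequality, applied to the random set $A$, gives $\mathbb E\mathcal T\le e^{-md^2/256}$. Symmetrically, $\mathbb E\mathcal T^{-1}\le e^{-md^2/256}$ under a profile assigned to $b'$.

Split according to whether $\mathcal T\ge1$. The probability that $I$ is assigned to $b$ and $I'$ to $b'$ is then at most $(\pi_b+\pi_{b'})e^{-md^2/256}$. On this event $\|p_I-p_{I'}\|\le3d/2$. When the two net points are closer than $4\rho$, we have $\|p_I-p_{I'}\|\le6\rho$. At most $(2r+2)^D$ net points lie within $(r+1)\rho$ of a given one, so
$$\mathbb E\,e^{\alpha m\|p_I-p_{I'}\|^2}\le e^{36\alpha D}+2\sum_{r\ge0}(2r+2)^De^{-Dr^2/512}\le e^{CD}.$$
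This proves (8).

*Step 2: expansion at the true average.* Fix an entity and drop its index. For any center $a\in[0,1]^t$, put $u=p-a$ and
$$\Psi(w)=\prod_je^{u_jw}(1-Z_jw)=\sum_r\Psi_rw^r.$$
By Taylor's theorem, the entity's term in $\widehat F(x)$ equals $\sum_r\Psi_r(th)^{-r}\Phi^{(r)}((x-s)/h)$. For any entire function $\Psi$, let $\|\Psi\|_\omega=\max_{|w|=\omega}|\Psi(w)|$. Lemma 1 and Cauchy's estimate give
$$\sum_{r\ge1}\big|\Psi_r(th)^{-r}\Phi^{(r)}((x-s)/h)\big|\le\|\Psi\|_\omega\,\kappa((x-s)/h).\tag{9}$$

For complex $z$ we have $|1-z|\le\exp(-\operatorname{Re}z+|z|^2/2)$. Hence, for every center,
$$\|\Psi\|_\omega\le\mathcal B:=\exp\Big(\omega\Big|\sum_j(X_j-p_j)\Big|+4m+\tfrac92\omega^2t\Big),\qquad\mathbb E\mathcal B^2\le e^{C(m+1)}.\tag{10}$$

*Step 3: bias with ideal centers.* Fix $A,A'$. Let the ideal center $a^*$ equal $a^A$ outside $A$ and $a^{A'}$ on $A$, both evaluated at the entity's noisy copy. Use a star for quantities formed with ideal centers. Put $u=p-a^*$, $U=\sum_ju_j^2$ and $z_j=\mathbb E[Z_j^*\mid Y]$. Then $z_j$ is given by (5) on $A\cup A'$, and equals $u_j$ elsewhere. For $|w|=\omega$ and $\lambda=\operatorname{Re}w$,
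$$\big|\mathbb E[\Psi^*(w)\mid Y]\big|\le\exp\big(\lambda E_A+\lambda E_{A'}+\tfrac92\omega^2U\big),\qquad E_A=\sum_{j\in A}(u_j-z_j).$$

Given $Y_{A'}$, the terms of $E_A$ are independent, centered and bounded by $2|u_j|$. Thus
$$\mathbb E\exp\Big(3\lambda E_A-18\lambda^2\sum_{j\in A}u_j^2\Big)\le1,$$
and the same holds for $A'$. Hölder's inequality with three equal exponents gives $\|\mathbb E\Psi^*\|_\omega\le\mathbb Ee^{32\omega^2U}$.

Since $U\le t\|p-a^A\|^2+t\|p-a^{A'}\|^2$, (8) bounds the average of this quantity over entities and over $A,A'$ by $C$. Let $F$ be the distribution function of $P_s$. Using $\Psi_0^*=1$, (9) and the finite first moment of $\kappa$, we obtain
$$\mathbb E\int_0^1\big|\mathbb E[\widehat F^*\mid A,A']-F\big|\le Ch.$$

*Step 4: sampling error.* Given $A,A'$, the terms of $\widehat F^*(x)$ are independent. By (9) and (10), its standard deviation is at most $e^{C(m+1)}/\sqrt n$.

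It remains to compare the actual centers with the ideal ones. Each pattern on $A$ or $A'$ has probability at least $4^{-m}$ for every entity. The center for a pattern is a ratio in $[0,1]$ of two averages of independent bits, and the ideal center is the ratio of their means. Its squared error, counted when the pattern occurs, therefore has mean at most $16^m/n$. Summing over the $2^m$ patterns gives $\mathbb E(a_j-a_j^*)^2\le32^m/n$.

On $|w|=\omega$, direct differentiation gives $|\partial\Psi/\partial a_j|\le2\omega^2|\Psi|$ outside $A\cup A'$, and $|\partial\Psi/\partial a_j|\le2|\Psi|$ on $A\cup A'$. Integrating along the segment from $a^*$ to $a$ and using (10),
$$\mathbb E\|\Psi-\Psi^*\|_\omega\le(2\omega^2t+4m)\sqrt{\mathbb E\mathcal B^2\cdot32^m/n}\le e^{C(m+1)}/\sqrt n.$$
Apply (9) to $\Psi-\Psi^*$, which vanishes at $0$. Together with Step 3, this gives
$$\mathbb E\int_0^1|\widehat F-F|\le Ch+e^{C(m+1)}/\sqrt n.$$
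The constants do not depend on $c_0$, so choose $c_0$ with $e^{Cm}\le n^{1/8}$. Because $n\ge t^2$, the last term is at most $Ct^{-1/2}n^{-1/8}\le C/\sqrt{t\log n}$.

*Step 5: the output.* Comparing quantile functions,
$$\|P_s-Q\|_W\le\int_0^1\!\!\int_0^1\big|\mathbf 1\{\widehat F(x)<u\}-\mathbf 1\{F(x)<u\}\big|\,dx\,du\le\int_0^1|\widehat F-F|.$$
The argument for (9) also bounds the derivative of each term of $\widehat F$ by $C\mathcal B/h\le Ct\mathcal B$. Evaluating $\widehat F$ on a grid of $nt$ points therefore adds expected error at most $e^{C(m+1)}/n$. The derivatives of $\Phi$ are explicit and can be evaluated to polynomially many bits in polynomial time, so the algorithm runs in time $\operatorname{poly}(n,t)$.

For sampled entities, passing from $P_s$ to the population distribution of averages adds expected error at most $n^{-1/2}\le1/t$. The lower bound was proved in Appendix D. ∎
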